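# Superlinear convergence of a BFGS proximal method without second-order differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans, Gilbert, Lemaréchal and Sagastizábal proved global and q-superlinear convergence of a conceptual BFGS proximal method, for a convex function with a locally Lipschitzian gradient and, in a strong sense, a positive definite Hessian at its minimum. We remove the Hessian assumption by taking the secant pairs from the current Moreau-Yosida regularization, a pattern which they proposed but whose local analysis they left open. Proximal points are computed exactly; the initial point and positive definite matrix are arbitrary. For a differentiable convex function with a nonempty bounded set of minima, the function values converge to the optimum, r-linearly if the gradient is locally Hölderian. If the gradient is Lipschitzian and the growth is quadratic near a minimum, the iterates converge q-superlinearly. For a closed strongly convex function, smooth or not, they converge r-superlinearly. An example shows that the original secant pairs may give only linear convergence on a strongly convex function with a Lipschitzian gradient.

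**Key-words:** BFGS formula, convex optimization, global and superlinear convergence, Moreau-Yosida regularization, proximal point, variable metric.

## 1. Introduction.

Let $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. Our problem is

$$\min\{f(x):x\in\mathbb R^N\},\tag{1}$$

and $\bar f$ is its optimal value. The Euclidean norm and the induced matrix norm are written $|\cdot|$, and $\preceq$ is the usual order on symmetric matrices. For $M$ symmetric positive definite, set $|v|_M^2:=\langle Mv,v\rangle$ and define the *proximal point*

$$p_M(x):=\operatorname{argmin}\{f(z)+\tfrac12|z-x|_M^2:z\in\mathbb R^N\}.$$

The optimal value $f^p(x)$ of this subproblem is the *Moreau-Yosida regularization* of $f$. It is classical that

$$\nabla f^p(x)=M(x-p_M(x))\in\partial f(p_M(x)).\tag{2}$$

Bonnans, Gilbert, Lemaréchal and Sagastizábal [1] combine proximal steps with the update

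$$\operatorname{BFGS}(M,y,s):=M-\frac{Mss^{\rm T}M}{\langle Ms,s\rangle}+\frac{yy^{\rm T}}{\langle y,s\rangle}.\tag{3}$$

Their algorithm (BFGS-AP3) makes a line-search along $p_{M_n}(x_n)-x_n$, and uses in (3) the differences of the iterates and of the gradients $g=\nabla f$. It converges globally if the set of minima is nonempty and bounded and $g$ is locally Lipschitzian [1, Theorem 4.2]. The convergence is q-superlinear [1, Theorem 4.8] if, moreover, a positive definite matrix $\bar H$ satisfies

$$|g(x)-g(z)-\bar H(x-z)|\le C(|x-\bar x|+|z-\bar x|)\,|x-z|\tag{4}$$

near the minimum $\bar x$. With strong convexity in place of (4), only r-linear convergence is obtained [1, Theorem 4.5]. Example 4.5 below shows that (BFGS-AP3) can indeed be merely linear in that case.

To go further, one must therefore change the secant pairs. Pattern (AP2) of [1] takes them from the regularization $f^p$ built on the *current* matrix. This makes sense for nonsmooth $f$, and it is the pattern that the authors of [1] regard as ideal. They leave its local analysis aside, because the function whose curvature is being estimated changes with the estimate.

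We carry out this analysis for the BFGS formula. The resulting algorithm (BFGS-AP2) has no line-search, and one of its two variants needs a single proximal point per iteration. From any initial point and positive definite matrix, it either stops at a solution or has the following properties.

- Let $f$ be differentiable, with a nonempty bounded set of minima. Then $f(x_n)\to\bar f$. If $g$ is locally Hölderian with exponent $\nu\in\,]0,1]$, then $f(x_n)-\bar f=O(e^{-\nu n/(50N)})$ (Theorem 3.2). Thus the hypotheses of [1, Theorem 4.2] already give a linear rate.

- Let $f$ be differentiable. Suppose that, for some $L_g,\mu>0$ and all $x,z$ near a minimum $\bar x$,
$$|g(x)-g(z)|\le L_g|x-z|,\qquad f(x)\ge\bar f+\mu|x-\bar x|^2.\tag{5}$$
Then $x_n\to\bar x$ q-superlinearly, and $|x_n-\bar x|\le n^{-(1-o(1))n}$ (Corollary 4.3). This is the main result. Assumption (5) follows from (4), and requires neither a Hessian at $\bar x$ nor strong convexity. The exponent cannot be improved.

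- Let $f$ be strongly convex, possibly nonsmooth and extended-valued. Then the convergence is r-superlinear, with an explicit bound of order $(C\log n/n)^{n/2}$ (Theorem 3.3). For one variant, it is q-superlinear on nondegenerate sums of a smooth strongly convex function and a polyhedral function (Corollary 4.4).

The closest earlier work is that of Lemaréchal and Sagastizábal [7], [8], who developed (AP2) and introduced the *reversal* pairs used in our second variant. To our knowledge, their convergence results concern a symmetric rank one formula and a scalar version of it, both of which can only decrease the metric. It is also well known that superlinear convergence follows, under a growth condition, if one forces $M_n=\lambda_nI\to0$ [13]. Our question is what the BFGS formula does by itself: it can almost double the metric in some direction at one iteration, and we impose no bound on the matrices.

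BFGS updates for a *fixed* regularization are studied in [2], [4], [9]. These works allow inexact proximal points, which we do not. Their superlinear results require a differentiability property of $\nabla f^p$ or of $(\partial f)^{-1}$ at the solution.

Second-order assumptions are also the rule for BFGS methods using gradients only. Examples are strict differentiability of $g$ in [6], a square-Dini Hessian in [10], and a self-concordance condition in [14]. Without strong convexity, the bound of [5] on the function values is $O(1/n)$. On a nonsmooth strongly convex function, the ordinary method can fail [15]. A proximal point is of course more expensive than a gradient; as in [1], we count outer iterations only.

Our proofs descend from the trace and determinant arguments of Powell [11] and of Byrd and Nocedal [3]. Instead of comparing $M_n$ with a Hessian, we follow the determinants $\det(I+\tau M_n)$ for all $\tau>0$. One well-chosen $\tau$ gives the global results, and an integral over $\tau$ gives q-superlinear convergence.

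Section 2 states the algorithm and estimates one iteration. Global convergence is the subject of Section 3, and q-superlinear convergence that of Section 4. Section 5 lists what remains open.

## 2. The Algorithm.

We write $W_n:=M_n^{-1}$.

**BFGS-proximal algorithm (BFGS-AP2):**

STEP 0: Choose $x_0\in\mathbb R^N$, a symmetric positive definite $M_1$, and either the *direct* or the *reversal* variant. Set $x_1:=p_{M_1}(x_0)$, $g_1:=M_1(x_0-x_1)$ and $n=1$.

STEP 1: Compute $x_n^p:=p_{M_n}(x_n)$ and $g_n^p:=M_n(x_n-x_n^p)$. If $g_n^p=0$, stop.

STEP 2: Set $s_n:=-W_ng_n$ and $y_n:=g_n^p-g_n$. If $y_n=0$, reset $y_n:=-g_n/2$. Set $M_{n+1}:=\operatorname{BFGS}(M_n,y_n,s_n)$.

STEP 3: Let $M:=M_{n+1}$ in the direct variant and $M:=M_n$ in the reversal variant. Set $x_{n+1}:=p_M(x_n)$ and $g_{n+1}:=M(x_n-x_{n+1})$. Return to Step 1 with $n+1$ in place of $n$.

By (2), $g_n\in\partial f(x_n)$ and $g_n^p\in\partial f(x_n^p)$. The algorithm stops exactly when $x_n$ is optimal. *We assume throughout that it does not stop*, so that $g_n$ and $g_n^p$ are nonzero. Both $f(x_n^p)$ and $f(x_{n+1})$ are at most $f(x_n)$. Step 0 can produce any pair $(x_1,g_1)$ in the graph of $\partial f$, so every tail of a run is again a run.

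Let $f^p$ be built on $M_n$. Then $g_n=\nabla f^p(x_n-s_n)$ and $g_n^p=\nabla f^p(x_n)$, so Step 2 uses a secant pair of $f^p$.

- In the direct variant, $s_n=x_n-x_{n-1}$. This is (AP2) of [1], with the same matrix at both ends of the pair.
- In the reversal variant, $x_{n+1}=x_n^p$. Barring a reset, $y_n=g_{n+1}-g_n$ as in (BFGS-AP3), while $s_n=x_{n+1}-x_n+W_ny_n$ as in [7].

The reset is a form of Powell's damping [12]. It is used only when (3) would be undefined, which never happens for strictly convex $f$. An iteration without a reset is called *regular*.

Introduce the notation

$$u_n:=x_n^p-x_n,\qquad v_n:=s_n-W_ny_n,\qquad b_n:=\langle W_ng_n,g_n\rangle=|s_n|_{M_n}^2,\qquad c_n:=|u_n|_{M_n}^2,$$

$$\alpha_n:=\frac{\langle y_n,s_n\rangle}{b_n},\qquad\varepsilon_n:=1-\alpha_n,\qquad\rho_n(\tau):=\frac{\det(I+\tau M_{n+1})}{\det(I+\tau M_n)}.$$

At a regular iteration, $v_n=u_n$. At a reset, $u_n=s_n$, $v_n=u_n/2$, $\alpha_n=1/2$ and $M_{n+1}=M_n-g_ng_n^{\rm T}/(2b_n)$. In proofs about a single iteration we drop the index $n$ and write $+$ for $n+1$.

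**LEMMA 2.1.** *The algorithm is well defined, $\varepsilon_n\in\,]0,1[$, and*

$$0\le\langle y_n,v_n\rangle<\langle y_n,s_n\rangle,\qquad|v_n|_{M_n}^2+\langle y_n,v_n\rangle=\varepsilon_nb_n,\tag{6}$$

$$(1-\sqrt{\varepsilon_n})M_n\preceq M_{n+1}\preceq(1+\sqrt{\varepsilon_n})M_n.\tag{7}$$

*Proof.* Suppose that $M$ is positive definite. The inequality $\langle y,v\rangle\ge0$ is the monotonicity of $\partial f$ at a regular iteration, and is clear at a reset. Since $\langle y,s\rangle=\langle y,v\rangle+\langle Wy,y\rangle$ and $y\ne0$, we have $\langle y,s\rangle>\langle y,v\rangle$ and $\alpha>0$. Next,

$$|v|_M^2+\langle y,v\rangle=\langle Ms,v\rangle=b-\langle y,s\rangle=\varepsilon b,$$

and $\varepsilon>0$ because $v\neq0$.

Put $\hat s:=M^{1/2}s/\sqrt b$ and $\hat y:=M^{-1/2}y/\sqrt b$. Then $|\hat s|=1$, $\langle\hat y,\hat s\rangle=\alpha$, and

$$|\hat y|^2=\alpha-\langle y,v\rangle/b\le\alpha,\qquad A:=M^{-1/2}M_+M^{-1/2}=I-\hat s\hat s^{\rm T}+\hat y\hat y^{\rm T}/\alpha.\tag{8}$$

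If $N=1$, then $A=1-\varepsilon$ and (7) is clear. Otherwise take a plane containing $\hat s$ and $\hat y$. On its orthogonal complement, $A$ is the identity. On the plane, $A$ has determinant $\alpha$ and trace $1+|\hat y|^2/\alpha\in\,]0,2]$. Each of the two eigenvalues $\lambda$ is thus positive and satisfies $\lambda+\alpha/\lambda\le2$, that is, $(\lambda-1)^2\le\varepsilon$. This proves (7), and $M_+$ is positive definite. □

The next two lemmas express an alternative: a small $\varepsilon_n$ reduces $b_n$, while a large one reduces a determinant.

**LEMMA 2.2.** *In both variants,*

$$b_{n+1}\le\frac2{\alpha_n}\min\{c_n,\varepsilon_nb_n\}.\tag{9}$$

*Proof.* Set $\kappa:=1/(1-\sqrt\varepsilon)$ at a regular iteration and $\kappa:=2$ at a reset. In both cases $\kappa^{-1}I\preceq A\preceq\kappa I$. We claim that $b_+\le\kappa c$.

In the reversal variant this is immediate, since $b_+=\langle W_+g^p,g^p\rangle$ and $c=\langle Wg^p,g^p\rangle$. In the direct variant, $g_+=-M_+s_+$, $g^p=-Mu$ and $x_+-x^p=s_+-u$. Monotonicity between $x_+$ and $x^p$ gives

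$$b_++c\le\langle(M+M_+)u,s_+\rangle\le|A^{1/2}+A^{-1/2}|\sqrt{cb_+}\le(\kappa^{1/2}+\kappa^{-1/2})\sqrt{cb_+}.$$

Hence $\sqrt{b_+/c}$ lies between $\kappa^{-1/2}$ and $\kappa^{1/2}$, which proves the claim.

At a regular iteration, $\kappa\le2/\alpha$, and $c\le\varepsilon b$ by (6). At a reset, $\kappa c=2b$, which is the right-hand side of (9). □

**LEMMA 2.3.** *For every $\tau>0$,*

$$\rho_n(\tau)\le\alpha_n+\frac{2|u_n|}{\sqrt{\tau b_n}}.\tag{10}$$

*If $\langle y_n,v_n\rangle>0$, then also*

$$\rho_n(\tau)\le\alpha_n\Big(1+\frac{|v_n|^2}{\tau\langle y_n,v_n\rangle}\Big).\tag{11}$$

*Proof.* Let $J:=(I+\tau M)^{-1}$, $\hat v:=\hat s-\hat y=M^{1/2}v/\sqrt b$ and $\zeta:=\langle y,v\rangle/b$. Write $J_{sy}:=\langle J\hat s,\hat y\rangle$, and similarly for the other pairs. We have $\rho(\tau)=\det[I+(I-J)(A-I)]$. By (8) and the determinant formula for a rank two correction,

$$\begin{aligned}\rho(\tau)&=J_{ss}\Big(1+\frac{\alpha-\zeta-J_{yy}}\alpha\Big)+\frac{(\alpha-J_{sy})^2}\alpha\\&=\alpha+2J_{sv}-\frac\zeta\alpha J_{ss}-\frac{J_{ss}J_{yy}-J_{sy}^2}\alpha.\end{aligned}$$

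The Cauchy-Schwarz inequality, used twice, gives

$$\rho(\tau)\le\alpha+2\sqrt{J_{ss}J_{vv}}-\frac\zeta\alpha J_{ss}.$$

Now $J_{ss}\le1$, and $J_{vv}\le|v|^2/(\tau b)$ because $MJ\preceq I/\tau$. Since $|v|\le|u|$, (10) follows. For (11), use $2\sqrt{J_{ss}J_{vv}}\le\zeta J_{ss}/\alpha+\alpha J_{vv}/\zeta$. □

## 3. Global Convergence.

### 3.1. Differentiable functions.

We begin with a local form of the familiar cocoercivity inequality.

**LEMMA 3.1.** *Let $f$ be differentiable at $x$ and at every point of the closed ball $B(x',t)$. Set $y:=g(x')-g(x)$. If $|g(z)-g(x')|\le|y|/2$ on this ball, then $\langle y,x'-x\rangle\ge t|y|/2$.*

*Proof.* We may assume $y\ne0$. The convex function $\varphi(z):=f(z)-f(x)-\langle g(x),z-x\rangle$ is nonnegative and vanishes at $x$, so $\varphi(x')\le\langle y,x'-x\rangle$. With $z:=x'-ty/|y|$,

$$0\le\varphi(z)\le\varphi(x')+\langle\nabla\varphi(z),z-x'\rangle\le\varphi(x')-t|y|/2.\qquad\square$$

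**THEOREM 3.2.** *Let $f$ be convex and differentiable on $\mathbb R^N$, with a nonempty bounded set of minima. In both variants of* (BFGS-AP2), *$\{x_n\}$ is bounded, $f(x_n)\to\bar f$, and every cluster point of $\{x_n\}$ is optimal.*

*If $g$ is locally Hölderian with exponent $\nu\in\,]0,1]$, there is a constant $C$, depending on $f$, $\nu$, $x_0$ and $M_1$, such that*

$$f(x_n)-\bar f\le C\exp\Big(-\frac{\nu n}{50N}\Big)\quad\text{for all }n\ge1.\tag{12}$$

*Proof.* The level set $X:=\{f\le f(x_1)\}$ is compact and contains all the points $x_k$ and $x_k^p$. Let $D$ be its diameter, $G:=\max_X|g|$ and $\Delta:=f(x_1)-\bar f$.

The gradient of a differentiable convex function is continuous. Hence there is a nondecreasing function $t:\,]0,\infty[\,\to\,]0,1]$ such that $|g(z)-g(x)|\le r/2$ whenever $x\in X$ and $|z-x|\le t(r)$. By Lemma 3.1 and (6), at a regular iteration,

$$|y_k|\ge r\quad\Longrightarrow\quad\frac{|y_k|^2}{\langle y_k,s_k\rangle}\le\frac{|y_k|^2}{\langle y_k,u_k\rangle}\le\frac{4G}{t(r)}.\tag{13}$$

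Set $\ell:=6N+1$ and $\eta:=2^{-\ell}/5$. Fix $n$, let $\gamma:=\min_{k\le n+1}|g_k|$, and let $j$ be the number of indices $k\le n$ with $\alpha_k\le\eta$.

*(i) A bound on the trace.* By (3),

$$\operatorname{tr}M_{k+1}-\operatorname{tr}M_k=\frac{|y_k|^2}{\alpha_kb_k}-\frac{|g_k|^2}{b_k}.\tag{14}$$

Suppose that $k\le n$, $\alpha_k>\eta$, and this difference is positive. Then the iteration is regular and $|y_k|>\sqrt\eta\,\gamma$. By (13), the difference is at most $L_\gamma:=4G/t(\sqrt\eta\,\gamma)$. When $\alpha_k\le\eta$, the trace at most doubles, by (7). Therefore

$$\operatorname{tr}M_k\le2^j(\operatorname{tr}M_1+nL_\gamma)\quad\text{for }k\le n+1.$$

Define

$$\beta_k:=\min\Big\{1,\frac{b_k}{4\Delta}\Big\},\qquad\delta_0:=\min\Big\{\frac\eta{50},\frac{\gamma^2}{4\Delta(\operatorname{tr}M_1+nL_\gamma)}\Big\},\qquad\delta:=2^{-j}\delta_0.$$

Since $b_k\ge|g_k|^2/\operatorname{tr}M_k$, we have $\delta\le\beta_k\le1$ for $k\le n+1$.

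*(ii) A decreasing quantity.* Take $\tau:=D^2/(\Delta\delta^3)$ and $P_k:=\beta_k\det(I+\tau M_k)^2$. For $k\le n$ we have $|u_k|\le D$ and $b_k\ge4\Delta\delta$, so (10) gives $\rho_k(\tau)\le\alpha_k+\delta$.

The subgradient inequality at $x_k^p$ gives $c_k\le f(x_k)-f(x_k^p)\le\Delta$. Hence (9) yields $\beta_{k+1}\le2\max\{\varepsilon_k,1/4\}\beta_k/\alpha_k$. Consequently

$$\frac{P_{k+1}}{P_k}\le(\alpha_k+\delta)^2\min\Big\{\frac{2\max\{1-\alpha_k,1/4\}}{\alpha_k},\frac1\delta\Big\}.$$

If $\alpha_k\ge10\delta$, the right-hand side is at most $\min\{0.605,\,2.42\,\alpha_k\}$. Otherwise it is at most $121\delta\le2.42\,\eta$. Thus $P_{k+1}/P_k\le e^{-1/2}$ for every $k\le n$, and $P_{k+1}/P_k\le e^{-1/2}2^{-\ell}$ when $\alpha_k\le\eta$.

*(iii) Conclusion.* We have $P_{n+1}\ge\delta$ and $P_1\le K\delta^{-6N}$, where $K:=(1+D^2|M_1|/\Delta)^{2N}$. It follows that $\delta^\ell\le Ke^{-n/2}2^{-\ell j}$. The powers of $2^j$ cancel, leaving

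$$\delta_0\le K^{1/\ell}e^{-n/(2\ell)}\le K^{1/\ell}e^{-n/(14N)}.$$

For large $n$, the minimum defining $\delta_0$ is therefore attained by its second term. Since $t\le1$,

$$\gamma^2\,t(\sqrt\eta\,\gamma)\le C'ne^{-n/(14N)},$$

with $C'$ independent of $n$. This forces $\gamma\to0$ as $n\to\infty$. By convexity and the monotonicity of $\{f(x_k)\}$, we have $f(x_{n+1})-\bar f\le D\gamma$. This proves the first part.

In the Hölderian case we can take $t(r)=\min\{1,ar^{1/\nu}\}$ for some $a>0$. Then $\gamma^{2+1/\nu}=O(ne^{-n/(14N)})$. Since $\nu/3\le(2+1/\nu)^{-1}\le1/3$, we get $\gamma=O(n^{1/3}e^{-\nu n/(42N)})$, and (12) follows. □

### 3.2. Strongly convex functions.

No smoothness is assumed in this subsection. Strong convexity with modulus $\mu>0$ means that $f-\frac\mu2|\cdot|^2$ is convex.

**THEOREM 3.3.** *Let $f$ be closed, proper and strongly convex with modulus $\mu$, and let $\bar x$ be its minimum point. Set*

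$$\Lambda_n:=1+N\log(1+n|M_1|/\mu).$$

*In both variants of* (BFGS-AP2), *for all $n\ge1$,*

$$\mu^2|x_{n+1}-\bar x|^2\le|g_{n+1}|^2\le|M_{n+1}|\,b_{n+1}\le|M_1|\,b_1\,e^{\Lambda_n}\Big(\frac{4\Lambda_n}n\Big)^n.\tag{15}$$

*In particular, $x_n\to\bar x$ r-superlinearly.*

*Proof.* We have $\langle g_k^p-g_k,u_k\rangle\ge\mu|u_k|^2>0$, so every iteration is regular. With $\tau=n/\mu$, (11) gives $\rho_k(\tau)\le\alpha_k(1+1/n)$. Multiply these inequalities for $k\le n$ and use $\det(I+\tau M_{n+1})\ge1$:

$$\sum_{k=1}^n\varepsilon_k\le\sum_{k=1}^n\log\frac1{\alpha_k}\le1+\log\det(I+\tau M_1)\le\Lambda_n.$$

By (9) and the arithmetic-geometric mean inequality,

$$b_{n+1}\le b_1\prod_{k=1}^n\frac{2\varepsilon_k}{\alpha_k}\le b_1e^{\Lambda_n}\Big(\frac{2\Lambda_n}n\Big)^n.$$

Since $|M_{n+1}|\le2^n|M_1|$ by (7), the last inequality in (15) holds. The first is strong monotonicity, and the second follows from the definition of $b_{n+1}$. □

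**REMARK 3.4.** Only monotonicity was used in Lemmas 2.1–2.3. Hence (15) remains valid when $\partial f$ is replaced by any maximal monotone operator $T$ on $\mathbb R^N$ that is strongly monotone with modulus $\mu$. Here $p_M:=(M+T)^{-1}M$, and $\bar x$ is the zero of $T$. □

## 4. The q-Superlinear Convergence.

In §§4.1 and 4.2 we assume that $x_n$ converges to a minimum point $\bar x$, near which $f$ is differentiable and satisfies (5).

### 4.1. Local estimates.

By convexity and (5), the level sets of $f$ shrink to $\bar x$ as the level decreases to $\bar f$. After discarding finitely many iterations, we may suppose that $X=\{f\le f(x_1)\}$ lies in as small a ball around $\bar x$ as we wish. Lemma 3.1, with $t=|y|/(2L_g)$, then gives

$$|g(x')-g(x)|^2\le L\langle g(x')-g(x),x'-x\rangle\quad\text{for }x,x'\in X,\tag{16}$$

where $L:=4L_g$. For $x\in X$ we also have

$$\mu|x-\bar x|^2\le f(x)-\bar f\le|g(x)|\,|x-\bar x|\le L_g|x-\bar x|^2.\tag{17}$$

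So $|x-\bar x|$, $|g(x)|$ and $(f(x)-\bar f)^{1/2}$ are comparable on $X$.

From now on, $C$ denotes a constant depending only on $N$, $L_g$ and $\mu$, whose value may change from line to line. Since $f(x_n^p)$ and $f(x_{n+1})$ are at most $f(x_n)$, (17) implies

$$|u_n|+|g_n^p|+|g_{n+1}|\le C|g_n|.\tag{18}$$

Define

$$q_n:=|g_n|^2/b_n,\qquad\sigma_n:=\min\{1,\ \varepsilon_n+q_n+q_{n+1}\}.$$

**LEMMA 4.1.** *In both variants, for all $n\ge1$ and $\tau>0$:*

(i) $|g_n^p|+|g_{n+1}|\le C\sigma_n|g_n|$;

(ii) $\min\{1,q_n\}\le C\varepsilon_n(1+q_{n+1})$;

(iii) $M_{n+1}\preceq M_n+C\sigma_n^2I$;

(iv) $\operatorname{tr}M_{n+1}\le\operatorname{tr}M_n+L-q_n/2$;

(v) $\log\rho_n(\tau)\le-\varepsilon_n+C\sqrt{q_n/\tau}$.

*Proof.* In this proof $g$ stands for $g_n$. If $\varepsilon>1/4$, then (i) follows from (18), and (ii) is trivial. Suppose that $\varepsilon\le1/4$, so that the iteration is regular. We first show that

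$$|g_+-g^p|^2\le L\varepsilon c/2.\tag{19}$$

In the reversal variant, the left-hand side is zero. In the direct variant, let $w:=x_+-x^p$. Then $g_+-g^p=(M-M_+)u-M_+w$. By (7),

$$\langle g_+-g^p,w\rangle\le\sqrt{\varepsilon c}\,|w|_M-\tfrac12|w|_M^2\le\varepsilon c/2,$$

and (16) gives (19).

By (9), $|g_+|^2=q_+b_+\le3q_+c$. Together with (19), this yields

$$(|g^p|+|g_+|)^2\le C(\varepsilon+q_+)c.\tag{20}$$

Now $c=-\langle g^p,u\rangle\le C|g^p|\,|g|$ by (18). Hence $|g^p|+|g_+|\le C(\varepsilon+q_+)|g|$, which with (18) proves (i).

By (6) and (16), $c\le\varepsilon b$ and $|y|^2\le L\varepsilon b$. Using (20) again,

$$|g|^2\le2|y|^2+2|g^p|^2\le C(1+q_+)\varepsilon b.$$

This proves (ii).

At any regular iteration, $|y|^2/\langle y,s\rangle\le L$ by (6) and (16). Thus $M_+\preceq M+LI$, and (14) gives (iv). At a reset, $M_+\preceq M$ and the trace decreases by $q/2$. This proves (iv), and also (iii) when $\sigma\ge1/4$.

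If $\sigma<1/4$, the iteration is regular, $\alpha\ge3/4$, and $\varepsilon,q\le\sigma$. Expanding (3),

$$M_+-M=\frac{\varepsilon gg^{\rm T}-g(g^p)^{\rm T}-g^pg^{\rm T}+g^p(g^p)^{\rm T}}{\alpha b}.$$

By (i), this matrix has norm at most $C\sigma q\le C\sigma^2$. This completes (iii).

Finally, (v) follows from (10), (18) and $\log\rho\le\rho-1$. □

### 4.2. The main theorem.

Estimate (iii) controls $\rho_n(\tau)$ for small $\tau$, and (v) shows a gain for large $\tau$. We integrate against a weight that decays slowly enough for the gain to prevail.

**THEOREM 4.2.** *Let $\{x_n\}$ be generated by either variant of* (BFGS-AP2). *Suppose that it converges to a minimum point $\bar x$, near which $f$ is differentiable and satisfies* (5). *Then*

$$\sum_{n\ge1}\Big(\frac{|x_{n+1}-\bar x|}{|x_n-\bar x|}\Big)^{1+\theta}<\infty\quad\text{for every }\theta>0.\tag{21}$$

*In particular, the convergence is q-superlinear, and*

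$$\limsup_{n\to\infty}\frac{\log|x_n-\bar x|}{n\log n}\le-1.\tag{22}$$

*Proof.* By (17) and Lemma 4.1(i), the ratio in (21) is at most $C\sigma_n$. As $\sigma_n\le1$, it suffices to prove that $\sum\sigma_n^{1+\theta}<\infty$ for all small $\theta$.

For $\theta\in\,]0,1/2]$, consider the finite and nonnegative function

$$\Phi(M):=\operatorname{tr}M+\int_0^\infty\log\det(I+\tau M)\,\frac{d\tau}{\tau^{1+\theta}}.$$

None of the constants $C$, $C_1$, $C_2$ below depends on $\theta$.

Lemma 4.1(iii) gives $I+\tau M_{n+1}\preceq(1+C\tau\sigma_n^2)(I+\tau M_n)$, whence $\log\rho_n(\tau)\le C\tau\sigma_n^2$. Use this for $\tau\le1/\sigma_n$, and Lemma 4.1(v) for $\tau>1/\sigma_n$:

$$\int_0^\infty\log\rho_n(\tau)\,\frac{d\tau}{\tau^{1+\theta}}\le C\sigma_n^{1+\theta}-\frac{\varepsilon_n\sigma_n^\theta}\theta+C\sqrt{q_n}\,\sigma_n^{1/2+\theta}.\tag{23}$$

Note that $\sigma_n\ge\varepsilon_n$. There are two cases.

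1. If $q_n\le1$, then $q_n\le\sigma_n$. The last term in (23) is at most $C\sigma_n^{1+\theta}$. So is the increase of the trace, by Lemma 4.1(iii).
2. If $q_n>1$, then $\sigma_n=1$. By Lemma 4.1(iv), the last term in (23) and the increase of the trace add up to at most $C\sqrt{q_n}+L-q_n/2$. This is at most $C^2+L-q_n/4$.

Set $q_n^*:=0$ in the first case and $q_n^*:=q_n$ in the second. We have shown that

$$\Phi(M_{n+1})-\Phi(M_n)\le C_1\sigma_n^{1+\theta}-\frac{\varepsilon_n^{1+\theta}}\theta-\frac{q_n^*}4.$$

Let $S_k$, $E_k$ and $R_k$ be the sums over $n\le k$ of $\sigma_n^{1+\theta}$, $\varepsilon_n^{1+\theta}$ and $q_n^*$, respectively. Then

$$\frac{E_k}\theta+\frac{R_k}4\le\Phi(M_1)+C_1S_k.\tag{24}$$

We now bound $S_k$ in terms of $E_k$ and $R_k$. Let $Q\ge1$. If $q_{n+1}$ and $q_{n+2}$ are both at most $Q$, Lemma 4.1(ii) gives

$$\sigma_n\le\varepsilon_n+\min\{1,q_n\}+\min\{1,q_{n+1}\}\le CQ(\varepsilon_n+\varepsilon_{n+1}).$$

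Otherwise $\sigma_n\le1\le(q_{n+1}^*+q_{n+2}^*)/Q$. In all cases,

$$\sigma_n^{1+\theta}\le C_2Q^2\big(\varepsilon_n^{1+\theta}+\varepsilon_{n+1}^{1+\theta}\big)+\frac{q_{n+1}^*+q_{n+2}^*}Q.$$

Sum over $n\le k-2$, and bound each of the two remaining terms of $S_k$ by $1$:

$$S_k\le2+2C_2Q^2E_k+\frac{2R_k}Q.\tag{25}$$

Choose first $Q:=\max\{1,16C_1\}$, and then any $\theta\le\min\{1/2,\,1/(4C_1C_2Q^2)\}$. Substituting (25) into (24) gives

$$\frac{E_k}{2\theta}+\frac{R_k}8\le\Phi(M_1)+2C_1\quad\text{for all }k.$$

By (25), $S_k$ is bounded, and (21) is proved.

If $S$ denotes the sum in (21), the arithmetic-geometric mean inequality gives

$$|x_{n+1}-\bar x|\le|x_1-\bar x|\,(S/n)^{n/(1+\theta)}.$$

Since $\theta>0$ is arbitrary, (22) follows. □

### 4.3. Consequences.

Quadratic growth makes the minimum point unique. Theorems 3.2 and 4.2 therefore combine as follows.

**COROLLARY 4.3.** *Let $f$ be convex and differentiable on $\mathbb R^N$, and let* (5) *hold near a minimum point $\bar x$. From any $x_0$ and any symmetric positive definite $M_1$, both variants of* (BFGS-AP2) *converge q-superlinearly to $\bar x$, and* (21), (22) *hold.*

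A standard identification argument extends this conclusion to a class of nonsmooth problems.

**COROLLARY 4.4.** *Let $f=h+\psi$, where $h$ is differentiable and strongly convex on $\mathbb R^N$, and $\psi$ is proper, convex and polyhedral. Suppose that $\nabla h$ is Lipschitzian near the minimum point $\bar x$, and that $-\nabla h(\bar x)\in\operatorname{ri}\partial\psi(\bar x)$. Then, from any $x_0$ and any symmetric positive definite $M_1$, the direct variant converges q-superlinearly to $\bar x$, and* (21), (22) *hold.*

*Proof.* We have $|g_n^p|^2\le|M_n|c_n\le|M_n|b_n$. Thus (15) shows that $g_n$ and $g_n^p$ tend to $0$. By strong monotonicity, $x_n$ and $x_n^p$ tend to $\bar x$.

Let $F:=\partial\psi(\bar x)$ and $U:=(F-F)^\perp$. For $x$ near $\bar x$, the difference $\psi(x)-\psi(\bar x)$ is the support function of $F$ at $x-\bar x$. Hence $\partial\psi(x)$ is the face of $F$ exposed by $x-\bar x$. If this face meets $\operatorname{ri}F$, it is all of $F$, and $x-\bar x\in U$.

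Both $g_n-\nabla h(x_n)$ and $g_n^p-\nabla h(x_n^p)$ tend to $-\nabla h(\bar x)\in\operatorname{ri}F$. So for large $n$, the points $x_n$ and $x_n^p$ lie in $\bar x+U$, and $s_n=x_n-x_{n-1}\in U$. As the algorithm does not stop, $U\ne\{0\}$.

Let the columns of $Z$ be an orthonormal basis of $U$, and set $\tilde f(\xi):=f(\bar x+Z\xi)$. A minimizer of a proximal subproblem that lies in $\bar x+U$ also minimizes it over $\bar x+U$. Moreover, since $s_n\in U$,

$$Z^{\rm T}M_{n+1}Z=\operatorname{BFGS}(Z^{\rm T}M_nZ,\,Z^{\rm T}y_n,\,Z^{\rm T}s_n).$$

Consequently, a tail of the sequence $\big(Z^{\rm T}(x_n-\bar x),\,Z^{\rm T}g_n,\,Z^{\rm T}M_nZ\big)$ is a run of the direct variant for $\tilde f$. Near $0$, the function $\tilde f$ is the sum of $h(\bar x+Z\,\cdot)$ and an affine function, so it satisfies (5). Theorem 4.2 applies. □

### 4.4. Two examples.

The first example shows that Corollary 4.3 is false for (BFGS-AP3). That algorithm takes $x_{n+1}=x_n+2(x_n^p-x_n)$ whenever this point satisfies

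$$\langle g(x_{n+1})-g(x_n),x_{n+1}-x_n\rangle>0,\qquad f(x_{n+1})\le f(x_n)-m[f(x_n)-f^p(x_n)],$$

where $m\in\,]0,1[$ is fixed.

**EXAMPLE 4.5.** Let $N=1$. On $[1/5,1]$, let $g$ be the piecewise affine interpolant of

$$g(1/5)=1/5,\qquad g(3/5)=2/5,\qquad g(1)=1.$$

Extend it to an odd function on $\mathbb R$ satisfying $g(x/5)=g(x)/5$, and let $f(x):=\int_0^xg$. The slopes of $g$ are $1/2$ and $3/2$, so $f$ is strongly convex with a Lipschitzian gradient.

Start (BFGS-AP3) from $x_1=1$ and $M_1=1$. Then $x_1^p=3/5$, and the trial point is $1/5$. It is accepted for every $m$, because $f(1)-f(1/5)=2/5$ and $f(1)-f^p(1)=1/5$. The differences of iterates and of gradients both equal $-4/5$, so $M_2=1$. By self-similarity, $x_n=5^{1-n}$ for all $n$. The convergence is exactly linear. □

The second example shows that the rates in Theorem 4.2 are sharp.

**EXAMPLE 4.6.** Apply (BFGS-AP2) to $f(x)=x^2/2$ on $\mathbb R$, with $x_0\neq0$ and $M_1=1$. Step 2 gives $W_{n+1}=W_n+1$, so $W_n=n$. Then $x_{n+1}/x_n$ equals $1/(n+2)$ in the direct variant and $1/(n+1)$ in the reversal variant. Hence (21) fails for $\theta=0$, and equality holds in (22). □

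## 5. Conclusion.

The dependence of the regularization on the metric, which made (AP2) look hard to analyze, is what makes a Hessian unnecessary. For differentiable convex functions, a Lipschitzian gradient and quadratic growth near the solution give global and q-superlinear convergence. Strong convexity alone gives global and r-superlinear convergence.

Three questions are not settled here. We have no convergence theorem for functions that are neither differentiable nor strongly convex. We do not know whether the r-superlinear convergence of Theorem 3.3 is always q-superlinear. Finally, the method is conceptual, like (BFGS-AP3): the subproblems become harder as the metric decreases, and the accuracy that a bundle implementation would need in order to retain these rates remains to be determined.
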